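\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}

\title{Frank--Wolfe Lower Bounds for Every Step-Size Rule in\\ Chebyshev Center-Based Direction Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
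The Chebyshev-center rule of Yoon, Bae, Ho-Nguyen, and Lee selects a common descent direction for $m$ losses in a conjugate $\ell_p/\ell_q$ geometry. It solves a dual problem over the simplex, for which the Frank--Wolfe algorithm is suggested, and then applies a closed-form recovery map. We determine the worst-case order of the number of Frank--Wolfe iterations needed before the recovered direction is free of conflict. For every $1<p<\infty$ and every Chebyshev radius $r>0$ below an absolute constant $c$, we construct nine normalized gradients on which Frank--Wolfe, started at a vertex or at the barycenter, needs more than $(c/r)^q$ iterations if $p\le2$ and more than $cp/r^2$ iterations if $p>2$. This holds for every sequence of step sizes in $[0,1]$, even one chosen with knowledge of the solution. Exact line search matches the bounds up to the value of $c$. The lower bounds also hold for away-step and pairwise variants that start at the barycenter and do not overshoot the line minimum. Finally, for $1\le p\le2$, we give a primal--dual method that attains half the optimal margin in $O((1+\log m)/r)$ iterations, uniformly in $p$ and the dimension. Each iteration maximizes one separable quadratic exactly over the $\ell_q$ ball.
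\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) fit the solution of a differential equation by minimizing several losses, one for the equation and one for each boundary or initial condition~\cite{raissi}. The gradients of these losses often point against each other. A number of training methods therefore choose an update whose inner product with every gradient is nonnegative~\cite{sener,hwang,liu}. Such an update is called conflict-free.

Yoon et al.~\cite{yoon} recently proposed to use the Chebyshev center of the cone of conflict-free directions, in any conjugate $\ell_p/\ell_q$ geometry. Their computational argument is that the dual problem has only one variable per loss. For $1<p<\infty$, they suggest solving it by the Frank--Wolfe algorithm and recovering the direction by an explicit formula. Both the formula and their convergence theorem assume an exact dual solution. This leaves open how long the inner solver must run before its output is conflict-free. With only a few losses, one might expect a small number of well-chosen steps to suffice.

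We show that this expectation fails, whatever the step sizes. Let $r$ denote the Chebyshev radius. A standard argument shows that exact line search finds a conflict-free direction within $(2/r)^q$ iterations for $p\le2$ and within $p/r^2$ iterations for $p>2$. For sufficiently small $r$, we prove that no step-size rule improves on these bounds beyond an absolute constant, which sits inside the $q$th power when $p\le 2$. The instance has nine losses, and the run may start at any vertex or at the barycenter. Away steps and pairwise steps with line search, started at the barycenter, do not help either. For $p\le2$ and exact line search, three losses suffice to show that the base $2/r$ is sharp as $r\to0$. An inner solver that is stopped too early can leave the outer algorithm fixed at a point that is not approximately Pareto-stationary.

The construction also gives a lower bound for Frank--Wolfe itself. The lower bounds on polytopes that we know either use at least as many vertices as iterations~\cite{jaggi,lan,mirrokni} or concern a particular step rule~\cite{canon,wolfe}. Ours has a constant number of vertices and allows arbitrary steps. Its proof uses a potential function that a single step can increase only slightly, however long the step is.

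Finally, we show that the barrier belongs to the solver. For $1\le p\le2$, a primal--dual method has duality gap at most $(2+32\log m)/T$ after $T$ iterations. It extends Sherman's rate for box-simplex games~\cite{sherman}, which is the case $p=1$, to this whole range. The dependence on the radius thus improves from $r^{-q}$ to $r^{-1}$.

\section{Preliminaries}

\paragraph{Chebyshev center-based direction selection}
Let $\mathcal L_1,\dots,\mathcal L_m$ be differentiable losses on $\R^n$, with nonzero gradients $g_i$ at the current point. Let $1/p+1/q=1$ and $\hat g_i:=g_i/\|g_i\|_p$. The \emph{margin} of a direction $v$ is $\mar(v):=\min_i\hat g_i^\top v$, and $v$ is \emph{conflict-free} if $\mar(v)\ge0$. For $\alpha$ in the simplex $\Delta^m$, write $w(\alpha):=\sum_i\alpha_i\hat g_i$. By the minimax theorem, the Chebyshev radius is
\begin{equation}\label{dual}\tag{D}
r:=\max_{\|v\|_q\le1}\mar(v)=\min_{\alpha\in\Delta^m}\|w(\alpha)\|_p .
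\end{equation}
For $1<p<\infty$, put $\psi(t):=\sgn(t)|t|^{p-1}$, applied componentwise to vectors. The \emph{recovery map} is
\[
J(w):=\psi(w)/\|w\|_p^{p-1},\qquad w\ne0.
\]
It is the gradient of $\|\cdot\|_p$ and satisfies $\|J(w)\|_q=1$.

At $\theta_t$, the algorithm of~\cite{yoon} computes an optimal $w$ in \eqref{dual} and terminates if $\|w\|_p\le\epsilon$. Otherwise it sets $v=J(w)$ and $\theta_{t+1}=\theta_t-\eta(\nabla\mathcal L(\theta_t)^\top v)v$, where $\mathcal L=\sum_i\mathcal L_i$. If $\mathcal L$ is $\beta$-smooth in $\ell_q$ and $\eta=1/\beta$, their convergence theorem states that the algorithm either terminates at a point with $r\le\epsilon$ or satisfies
\begin{equation}\label{outer}
\min_{t<T}\|\nabla\mathcal L(\theta_t)\|_p^2\le\frac{2\beta(\mathcal L(\theta_0)-\inf\mathcal L)}{\epsilon^2T}.
\end{equation}

\paragraph{Frank--Wolfe on the dual}
Let $\mathbf 1_i$ denote the $i$th vertex of $\Delta^m$. Given weights $\alpha_k$, write $w_k:=w(\alpha_k)$ and $v_k:=J(w_k)$. A \emph{Frank--Wolfe run}~\cite{fw} is any sequence with
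\begin{equation}\label{fw}\tag{FW}
\alpha_{k+1}=(1-\gamma_k)\alpha_k+\gamma_k\mathbf 1_{i_k},\qquad
i_k\in\arg\min_i\hat g_i^\top v_k,\qquad \gamma_k\in[0,1].
\end{equation}
We place no other restriction on the step sizes or on the breaking of ties. \emph{Exact line search}, the rule used for MGDA in~\cite{sener}, chooses $\gamma_k$ to minimize $\|w_{k+1}\|_p$. Replacing the norm by a positive power of it changes neither $i_k$ nor the line search.

\paragraph{Earlier work on the dual problem}
Greedy minimization of an $\ell_p$ distance over a convex hull was analyzed by Donahue et al.~\cite{ddgs}, and through Frank--Wolfe by Combettes and Pokutta~\cite{combettes}. Nesterov~\cite{nesterov18} proved Frank--Wolfe rates under H\"older smoothness and showed that the method can fail on a nonsmooth function. Chayti et al.~\cite{chayti} study multi-objective directions for general norms with entropic weight updates. We compare our results with the closest bounds in Section~\ref{sec:compare}.

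\section{Methodology}\label{sec:method}

\subsection{Exact line search as a benchmark}

We begin with the upper bound that our constructions will match. It follows from the usual greedy argument~\cite{ddgs}. Define
\[
\sigma:=\max\{q,2\},\qquad
B:=\begin{cases}2^{(2-p)/p},&1<p\le2,\\ \sqrt{p-1},&2<p<\infty.\end{cases}
\]

\begin{proposition}\label{prop:upper}
Let $1<p<\infty$, $r>0$, and $0\le\tau<1$. In a Frank--Wolfe run with exact line search, at most $(B/((1-\tau)r))^\sigma$ indices $k$ satisfy $\mar(v_k)<\tau\|w_k\|_p$. In particular, the number of directions $v_k$ that are not conflict-free is at most $\frac14(2/r)^q$ if $p\le2$, and at most $(p-1)/r^2$ if $p>2$.
\end{proposition}

The exponent $q$ comes from the sensitivity of the recovery map.

\begin{example}
Let $\hat g_1=(\lambda,r)$ and $\hat g_2=(-\lambda,r)$, where $\lambda^p+r^p=1$. The direction recovered from $w=(x,r)$ is conflict-free exactly when $\lambda|x|^{p-1}\le r^p$. The admissible weights thus form an interval of length of order $r^q$ as $r\to0$.
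\end{example}

A narrow target does not by itself give a lower bound, since one well-chosen step reaches it in this example. We need an instance on which long steps cannot help.

\subsection{Lower bounds with a constant number of losses}

Let $c:=10^{-13}$, a constant that we have not tried to optimize, and define
\[
N(p,r):=\begin{cases}(c/r)^q,&1<p\le2,\\ cp/r^2,&2<p<\infty.\end{cases}
\]

\begin{theorem}\label{thm:main}
For every $1<p<\infty$ and $0<r\le c$, there are nine $\ell_p$-normalized gradients in $\R^{360}$ with Chebyshev radius $r$ and the following property. Every Frank--Wolfe run started at a vertex or at the barycenter of $\Delta^9$ satisfies
\[
\mar(v_k)<0\quad\text{and}\quad\|w_k\|_p>2r\qquad\text{for all }0\le k\le N(p,r).
\]
\end{theorem}

The instance is fixed before the step sizes are chosen. The theorem therefore covers adaptive, randomized, and nonmonotone rules, as well as rules that know the optimal weights. By Proposition~\ref{prop:upper}, it is tight up to the value of $c$.

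The nine gradients are small perturbations of the vertices of a regular nonagon. Three of them, which we call \emph{primary}, correspond to an equilateral triangle. The other six are \emph{decoys}. A conflict-free direction requires that the planar components nearly cancel and that the decoys carry little weight. Outside a tiny disk about the origin, \eqref{fw} selects a primary gradient only when the iterate is almost opposite to it. As a result, weight gained in a long primary step can be balanced only by adding a proportional amount of decoy weight. The radius of the disk then limits the progress per iteration.

Away steps and pairwise steps~\cite{wolfe,lacoste} can remove weight from a decoy directly. We cover them under a restriction on the step size.

\begin{definition}[Non-overshooting run]
A \emph{non-overshooting run} is a sequence $\alpha_{k+1}=\alpha_k+\gamma_kd_k$ in $\Delta^m$, with $\gamma_k\ge0$, such that
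\begin{enumerate}
\item[(i)] $d_k$ has the form $\mathbf 1_i-\alpha_k$, $\alpha_k-\mathbf 1_j$, or $\mathbf 1_i-\mathbf 1_j$ with $i\ne j$;
\item[(ii)] at $\alpha_k$, the derivative of $\|w(\cdot)\|_p$ along $d_k$ is at most its derivative along $\mathbf 1_{i_k}-\alpha_k$;
\item[(iii)] at $\alpha_{k+1}$, the derivative along $d_k$ is nonpositive.
\end{enumerate}
\end{definition}

Standard, away-step, and pairwise Frank--Wolfe produce such runs under exact line search or any shorter step.

\begin{theorem}\label{thm:away}
On the instance of Theorem~\ref{thm:main}, every non-overshooting run started at the barycenter has $\|w_k\|_p>2r$ for all $k\le N(p,r)$. Moreover, no convex combination of the directions $v_k$ with $k\le N(p,r)$ is conflict-free.
\end{theorem}

Thus averaging the recovered directions does not repair these runs. For exact line search, a separate example has moderate constants and only three losses.

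\begin{theorem}\label{thm:three}
For every $1<p\le2$ and $0<r\le1/100$, there are three $\ell_p$-normalized gradients in $\R^3$ with Chebyshev radius $r$ such that Frank--Wolfe with exact line search, started at the barycenter, has $\mar(v_k)<0$ for all
\[
0\le k\le\frac1{3000\,q}\left(\frac{2(1-4r)}{r}\right)^q .
\]
\end{theorem}

If also $r\le1/q$, this is within a factor $O(q)$ of Proposition~\ref{prop:upper}. For $p=1.5$, a value used in the ablation study of~\cite{yoon}, and $r=10^{-3}$, the bound exceeds $8\cdot10^5$ iterations.

\subsection{Convergence analysis with a truncated solver}

These bounds also determine the order of the inner budget that the guarantee \eqref{outer} needs when each dual solve starts afresh.

\begin{corollary}\label{cor:outer}
Let $1<p<\infty$, and replace the exact dual solve in the algorithm of~\cite{yoon} by a finite Frank--Wolfe run.
\begin{enumerate}
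\item[(i)] Let $0<\epsilon<r\le c$. Suppose that the run starts at a vertex or at the barycenter, takes at most $N(p,r)$ iterations, and is a deterministic function of the current normalized gradients. Then there are nine strongly convex quadratic losses and a point $\theta_0$, with radius $r$ and $\nabla\mathcal L(\theta_0)\ne0$, at which the algorithm neither terminates nor moves.
\item[(ii)] Suppose that the run uses exact line search and stops once $\|w_k\|_p\le\epsilon$ or $\mar(v_k)\ge\|w_k\|_p/2$. Then it takes at most $(2B/\epsilon)^\sigma$ iterations. Under the assumptions of \eqref{outer}, the convergence theorem holds with its right-hand side multiplied by $4$.
\end{enumerate}
\end{corollary}

\subsection{A primal--dual solver for \texorpdfstring{$1\le p\le2$}{1 <= p <= 2}}

The lower bounds are most severe for $p$ close to $1$. To avoid them, we damp the recovery step with the diagonal quadratic forms
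\[
Q_i(v):=\sum_{j=1}^n|\hat g_{ij}|^{2-p}v_j^2,
\]
where $0^0:=1$. The Cauchy--Schwarz inequality, and H\"older's inequality with exponents $p/(2-p)$ and $q/2$, give
\begin{equation}\label{sandwich}
(\hat g_i^\top v)^2\le Q_i(v)\le\|v\|_q^2 .
\end{equation}
Hence $Q_i$ controls changes in the $i$th inner product and is at most $1$ on the feasible set.

\begin{algorithm}[ht]
\caption{Primal--Dual Direction Search with Damped Recovery}\label{alg}
\begin{algorithmic}[1]
\Require $\ell_p$-normalized gradients $\hat g_1,\dots,\hat g_m$, norm parameter $p\in[1,2]$, horizon $T$
\State $v_0\gets0$
\For{$t=1,\dots,T$}
\State $P_{t,i}\gets\sum_{s=0}^{t-1}\hat g_i^\top v_s+\hat g_i^\top v_{t-1}+Q_i(v_{t-1})$ for each $i$
\State Set $\alpha_t\in\Delta^m$ by $\alpha_{t,i}\propto\exp(-P_{t,i}/32)$
\State Choose $v_t\in\arg\max_{\|v\|_q\le1}\big\{\sum_{s=1}^tw(\alpha_s)^\top v-\sum_i\alpha_{t,i}Q_i(v)\big\}$
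\EndFor
\State \Return $\bar v=\frac1T\sum_{t=1}^Tv_t$ and $\bar\alpha=\frac1T\sum_{t=1}^T\alpha_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pd}
For every $1\le p\le2$, the output of Algorithm~\ref{alg} satisfies $\|\bar v\|_q\le1$ and
\[
\|w(\bar\alpha)\|_p-\mar(\bar v)\le\frac{2+32\log m}{T}.
\]
In particular, if $r>0$ and $T\ge(4+64\log m)/r$, then $\mar(\bar v)\ge r/2$.
\end{theorem}

Each iteration takes $O(mn)$ arithmetic operations and one maximization of the form $\sum_j(Z_jv_j-D_jv_j^2)$ over the $\ell_q$ ball, which we assume is exact. For $p=1$, this maximization is coordinatewise clipping. For $p>1$, it reduces to the scalar equations $2D_jv_j+\nu\sgn(v_j)|v_j|^{q-1}=Z_j$ with one common multiplier $\nu\ge0$.

\section{Comparative analysis}\label{sec:compare}

\subsection{Comparison with lower bounds for Frank--Wolfe}

\paragraph{Sparsity bounds}
Jaggi~\cite{jaggi} and Lan~\cite{lan} proved $\Omega(1/k)$ lower bounds from the fact that the $k$th iterate involves at most $k+1$ vertices. Mirrokni et al.~\cite{mirrokni} proved sparsity lower bounds in $\ell_p$ for $p\ge2$. These arguments cover a broader class of algorithms than ours, but they give no information once $k$ exceeds the number of vertices. That is the relevant regime for PINNs with a few loss terms.

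\paragraph{Zigzagging bounds}
Canon and Cullum~\cite{canon} and Wolfe~\cite{wolfe} showed that exact line search can be slow in fixed dimension. Theorem~\ref{thm:three} uses this zigzagging mechanism. Such bounds depend on the step rule: open-loop steps can give an $O(1/k^2)$ asymptotic rate in Wolfe's setting~\cite{wirth}. Recent lower bounds for strongly convex feasible sets are reviewed in~\cite{pokutta}.

Taking $p=2$ and $r=c/\sqrt k$ in Theorem~\ref{thm:main} gives, for each $k\ge1$, a three-dimensional polytope spanned by nine unit vectors. On it, Frank--Wolfe for $\frac12\|w\|_2^2$ has error at least $3c^2/(2k)$ after $k$ steps from any vertex, for all step sizes. We are not aware of an earlier bound of this kind with a bounded number of vertices. The decoys are related to Nesterov's nonsmooth example~\cite{nesterov18}, in which the oracle never returns the points that are needed. Here the useful vertices can be returned, and the proof must account for arbitrary steps toward them.

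\subsection{Comparison with other solvers}

\paragraph{Saddle-point methods}
For $p\ge2$, a conflict-free direction can be found in $O(\sqrt{p\log m}/r)$ iterations by mirror-prox~\cite{nemirovski} or an accelerated perceptron~\cite{wang}. These methods use a bounded strongly convex regularizer on the $\ell_q$ ball, which has no dimension-free counterpart for $q>2$. For $1<p<2$, acceleration under H\"older smoothness~\cite{nesterov15}, applied to $\|w(\alpha)\|_p^p$ with accuracy of order $r^p$, gives $r^{-2p/(3p-2)}$ iterations up to logarithmic factors. Theorem~\ref{thm:pd} reduces this exponent to $1$.

\paragraph{Area convexity}
For $p=1$, the rate of Theorem~\ref{thm:pd} is due to Sherman~\cite{sherman}, and Jambulapati and Tian~\cite{jt} removed the inner loop from his method. In that case, $\sum_i\alpha_iQ_i(v)$ is the coupling term of Sherman's regularizer. Our weight update is a form of optimistic exponential weights~\cite{rs}. What we add is the exponent $2-p$ in \eqref{sandwich} and a direct analysis for all $p\in[1,2]$.

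\paragraph{Low-dimensional methods}
Our lower bounds do not apply to fully corrective Frank--Wolfe, to cutting-plane methods with accuracy certificates~\cite{nor}, or to the exact solvers in~\cite{yoon} for $p=2$ and $m\le3$. For fixed $m$, cutting-plane methods depend only logarithmically on the accuracy. The advantage of Algorithm~\ref{alg} is that its iteration count is logarithmic in $m$.

\section{Conclusions}

We determined the worst-case order of the number of Frank--Wolfe iterations needed to recover a conflict-free direction from the Chebyshev-center dual. For small radii and the usual initializations, nine losses are enough to make every step-size rule as slow as the general bound for line search, up to the constant $c$. For $1\le p\le2$, a damped primal--dual method needs only $O((1+\log m)/r)$ iterations.

Some questions remain. We do not know the smallest number of losses for which Theorem~\ref{thm:main} holds, or whether Theorem~\ref{thm:away} extends to arbitrary step sizes. Our examples are worst-case constructions, and we have not measured how often similar configurations arise in PINN training.

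\appendix

\section{Additional detail and proofs for Section~\ref{sec:method}}

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $s:=\min\{p,2\}$, so that $1/s+1/\sigma=1$. We use the smoothness inequality
\begin{equation}\label{smooth}
\|w+u\|_p^s\le\|w\|_p^s+s\|w\|_p^{s-1}J(w)^\top u+B^s\|u\|_p^s .
\end{equation}
For $p\le2$, it follows by integrating $|\psi(a)-\psi(b)|\le2^{2-p}|a-b|^{p-1}$ in each coordinate. For $p>2$, it follows because the second derivative of $\|\cdot\|_p^2$ along $u$ at a nonzero $w$ is, by H\"older's inequality,
\[
2(2-p)(J(w)^\top u)^2+2(p-1)\|w\|_p^{2-p}\sum_j|w_j|^{p-2}u_j^2\le2(p-1)\|u\|_p^2 .
\]

Suppose that $\rho:=\|w_k\|_p\in(0,1]$ and $\mar(v_k)<\tau\rho$. For $0\le\gamma<1$, \eqref{smooth} and the convexity of $t\mapsto t^s$ give
\begin{align*}
\|(1-\gamma)w_k+\gamma\hat g_{i_k}\|_p^s
&\le\big[(1-\gamma)^s+s(1-\gamma)^{s-1}\gamma\tau\big]\rho^s+B^s\gamma^s\\
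&\le(1-t)^s\rho^s+A^st^s,
\end{align*}
where $t:=(1-\tau)\gamma$ and $A:=B/(1-\tau)$. Choose $t=A^{-\sigma}/(\rho^{-\sigma}+A^{-\sigma})$. This is admissible because $t<A^{-\sigma}\le1-\tau$. The last expression then equals $(\rho^{-\sigma}+A^{-\sigma})^{1-s}$, so
\begin{equation}\label{onestep}
\|w_{k+1}\|_p\le\big(\|w_k\|_p^{-\sigma}+A^{-\sigma}\big)^{-1/\sigma}.
\end{equation}
The sequence $\|w_k\|_p^{-\sigma}$ is nondecreasing and at most $r^{-\sigma}$. It can therefore increase by $A^{-\sigma}$ at most $(A/r)^\sigma$ times. Finally, $B^\sigma=2^{q-2}$ for $p\le2$ and $B^\sigma=p-1$ for $p>2$. \qed

\subsection{The nine-gradient instance}\label{app:instance}

Let $0<r\le c$, and write $|\cdot|$ for the Euclidean norm on $\R^2$. Set
\[
h:=\begin{cases}(10^{10}r)^q,&p\le2,\\ 10^{10}r^2/p,&p>2.\end{cases}
\]
Then $h\le10^{-6}$ and $N(p,r)\le1/(200h)$.

\paragraph{The norm}
For $i=1,\dots,9$, let $a_i\in\R^2$ be the unit vector at angle $40^\circ i$. Let $\mathcal E$ consist of the $180$ vectors of a common length $\omega$ at angles $2^\circ,4^\circ,\dots,360^\circ$. Write $\avg$ for the average over $e\in\mathcal E$. For $(x,y,z)\in\R^2\times\R\times\R$, define
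\[
F(x,y,z):=\begin{cases}
\avg|e^\top x|^p+|y|^p+|z|^p,&p\le2,\\[2pt]
\avg|y+e^\top x|^p+\avg|z+e^\top x|^p,&p>2.
\end{cases}
\]
Then $F(\xi)=\|U\xi\|_p^p$ for a linear map $U:\R^4\to\R^{360}$. The function $F$ is convex and continuously differentiable. It is invariant under rotation of $x$ by $2^\circ$, and under reflection of $x$ in any line through the origin at an integer number of degrees.

Choose $\omega$ so that $F(a_i,0,0)=1$ for all $i$. The squared cosine of the angle between $e$ and any fixed nonzero vector has average $1/2$. It follows in both cases that $\omega\ge1$. Using also Jensen's inequality and $\mathcal E=-\mathcal E$, we obtain
\begin{equation}\label{normfacts}
\begin{gathered}
\|U(x,0,0)\|_p\ge|x|/2,\qquad \|U(0,y,z)\|_p=\|(y,z)\|_p,\\
\|U(x,y,z)\|_p\ge\max\{|y|,|z|\}.
\end{gathered}
\end{equation}

\paragraph{The gradients}
Let $\mathcal P:=\{3,6,9\}$ be the primary indices, and let $\mathcal D$ be the remaining six. Define $\hat g_i:=U\xi_i$, where
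\[
\xi_i:=(\lambda_{\mathcal P}a_i,\ r,\ -r)\quad(i\in\mathcal P),\qquad
\xi_i:=(\lambda_{\mathcal D}a_i,\ r,\ 299r)\quad(i\in\mathcal D).
\]
Choose $\lambda_{\mathcal P},\lambda_{\mathcal D}>0$ so that every $\hat g_i$ has unit norm. Such values exist by continuity and rotation invariance. By the triangle inequality, each is within $300r$ of $1$.

For $\alpha\in\Delta^9$, let $\alpha(\mathcal P)$ and $\alpha(\mathcal D)$ denote the total weights of the two groups. Then $w(\alpha)=U\xi$, where
\[
\xi=\sum_i\alpha_i\xi_i=(x,r,z),\qquad z=(300\,\alpha(\mathcal D)-1)r .
\]
By \eqref{normfacts}, $\|w(\alpha)\|_p\ge r$. The vectors $a_i$ sum to zero within each group. Weights that are uniform within each group, with $\alpha(\mathcal D)=1/300$, therefore give $\xi=(0,r,0)$. Hence the Chebyshev radius is exactly $r$.

By the chain rule,
\[
\hat g_i^\top J(w(\alpha))=\frac{\nabla F(\xi)^\top\xi_i}{p\|w(\alpha)\|_p^{p-1}} .
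\]
Conflicts and Frank--Wolfe indices can thus be read from the numbers $\nabla F(\xi)^\top\xi_i$.

\begin{lemma}\label{lem:geometry}
Let $\alpha\in\Delta^9$ correspond to $\xi=(x,r,z)$, and let $G:=\nabla_xF(\xi)$.
\begin{enumerate}
\item[(a)] If $\alpha(\mathcal D)>1/100$, then $\|w(\alpha)\|_p>2r$ and $\sum_{i\in\mathcal P}\hat g_i^\top J(w(\alpha))<0$.
\item[(b)] If $|x|>h$, then $G\ne0$, the angle between $G$ and $x$ is at most $1^\circ$, and
\begin{equation}\label{dominate}
300r\big(|\partial_yF(\xi)|+|\partial_zF(\xi)|\big)\le10^{-3}|G| .
\end{equation}
\item[(c)] If $|x|>h$ and $i$ minimizes $\nabla F(\xi)^\top\xi_i$, then $\nabla F(\xi)^\top\xi_i\le-0.937|G|$, and the angle between $-x$ and $a_i$ is at most $23^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $z>2r$, so \eqref{normfacts} gives the norm bound. For fixed $x$, the derivatives $\partial_yF$ and $\partial_zF$ are the same strictly increasing function, evaluated at $r$ and at $z$. Hence
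\[
\sum_{i\in\mathcal P}\nabla F(\xi)^\top\xi_i=3r(\partial_yF-\partial_zF)<0 .
\]

(b) Put $\Lambda:=3\cdot10^5$. Inequality \eqref{dominate} states that $|G|\ge\Lambda r(|\partial_yF|+|\partial_zF|)$.

Suppose first that $p\le2$. Then $x^\top G=p\avg|e^\top x|^p\ge p|x|^p/2$, so
\[
|G|\ge\tfrac p2h^{p-1}\ge\tfrac p2\,10^{10}r^p .
\]
Also $|\partial_yF|+|\partial_zF|\le300\,p\,r^{p-1}$. These two bounds imply \eqref{dominate}.

Now suppose that $p>2$. Let $f(x,u):=\avg|u+e^\top x|^p$, so that $F(\xi)=f(x,r)+f(x,z)$. Since $f$ is even in $u$, it suffices to consider $0\le u\le300r$. Write $s:=|e^\top x|$ and $b_\pm(s):=\psi(u+s)\pm\psi(u-s)$. Pairing $e$ with $-e$ gives
\[
\partial_uf=\tfrac p2\avg b_+(s),\qquad x^\top\nabla_xf=\tfrac p2\avg\big[s\,b_-(s)\big].
\]
The function $b_+$ is nonnegative and nondecreasing on $[0,\infty)$. Moreover,
\[
b_-(s)\ge\vartheta(s)\,b_+(s),\qquad \vartheta(s):=\tanh\frac{(p-1)s}{300r}.
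\]
Indeed, $b_-\ge b_+$ for $s\ge u$, while $b_-/b_+=\tanh((p-1)\operatorname{artanh}(s/u))$ for $s<u$. Both $s\vartheta(s)$ and $b_+(s)$ are nondecreasing, so Chebyshev's sum inequality yields
\[
x^\top\nabla_xf\ge\avg[s\vartheta(s)]\,|\partial_uf| .
\]
At least half of the vectors $e$ have $s\ge|x|/2$. Adding the inequalities for $u=r$ and $u=|z|$ gives
\[
|G|\ge\tfrac14\tanh\Big(\frac{(p-1)|x|}{600r}\Big)\big(|\partial_yF|+|\partial_zF|\big).
\]
Since $|x|>h$ and $p-1>p/2$, the argument of $\tanh$ exceeds $10^{10}r/1200>8\Lambda r$. We have $8\Lambda r\le1$, and $\tanh t\ge t/2$ on $[0,1]$. This proves \eqref{dominate}.

In both cases $\partial_yF>0$, so $G\ne0$. For the angle, let $\nu$ be a unit normal to one of the reflection lines. Convexity and invariance give
\[
F(\xi)=F\big(x-2(\nu^\top x)\nu,\,r,\,z\big)\ge F(\xi)-2(\nu^\top x)(\nu^\top G).
\]
Thus $(\nu^\top x)(\nu^\top G)\ge0$. If $x$ lies in an open sector between consecutive reflection lines, then $G$ lies in its closure. Hence $x^\top G\ge|x||G|\cos1^\circ$, and this extends to all $x$ by continuity.

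(c) By \eqref{dominate} and the bounds on $\lambda_{\mathcal P}$ and $\lambda_{\mathcal D}$,
\[
|\nabla F(\xi)^\top\xi_j-a_j^\top G|\le0.002|G|\qquad\text{for all }j.
\]
Some $a_j$ is within $20^\circ$ of $-G$, and $\cos20^\circ>0.939$. This gives the first claim. It also gives $a_i^\top G\le-0.935|G|$. Since $\cos22^\circ<0.928$, the vector $a_i$ is within $22^\circ$ of $-G$, and hence within $23^\circ$ of $-x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Step 1: A planar function that increases under primary steps.}
Define
\[
\varphi(x):=3\min_{i\in\mathcal P}a_i^\top x+2\max_{i\in\mathcal P}a_i^\top x .
\]
This function is positively homogeneous and $5$-Lipschitz, and $\varphi(a_i)=1/2$ for $i\in\mathcal P$. We claim that if $i\in\mathcal P$, and either $x=0$ or $-x$ is within $23^\circ$ of $a_i$, then
\begin{equation}\label{ratchet}
\varphi(x+sa_i)\ge\varphi(x)+s/5\qquad\text{for all }s\ge0 .
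\end{equation}
The case $x=0$ is immediate. Otherwise, by symmetry and scaling, take $a_i=(1,0)$ and $x=(-1,\sqrt3\,\tau)$, where $0\le\tau\le\tan(23^\circ)/\sqrt3<1/4$. At the point $(t,\sqrt3\,\tau)$, the three inner products are $t$ and $-t/2\pm3\tau/2$. As a function of $t$, $\varphi$ therefore has slope
\[
2\ \text{ on }(-\infty,-\tau),\qquad-\tfrac52\ \text{ on }(-\tau,\tau),\qquad\tfrac12\ \text{ on }(\tau,\infty).
\]
So $\varphi(x+sa_i)-\varphi(x)-s/5$ is smallest at $s=0$ or at $s=1+\tau$. At the latter point it equals
\[
2(1-\tau)-5\tau-\frac{1+\tau}5=\frac{9-36\tau}5\ge0 .
\]
This proves \eqref{ratchet}.

\medskip\noindent\textbf{Step 2: A potential that grows slowly.}
Let $x(\alpha)$ be the planar component of $\sum_i\alpha_i\xi_i$, and write $x_k:=x(\alpha_k)$. Define
\[
\Psi(\alpha):=\tfrac16\alpha(\mathcal P)-6\,\alpha(\mathcal D)-\varphi(x(\alpha)).
\]
We show that every step of \eqref{fw} satisfies
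\begin{equation}\label{potential}
\Psi(\alpha_{k+1})\le(1-\gamma_k)\Psi(\alpha_k)+10h .
\end{equation}
Write $\gamma=\gamma_k$ and $\delta:=\varphi(x_{k+1})-\varphi((1-\gamma)x_k)$. By homogeneity,
\[
\Psi(\alpha_{k+1})-(1-\gamma)\Psi(\alpha_k)=
\begin{cases}-6\gamma-\delta,&i_k\in\mathcal D,\\ \gamma/6-\delta,&i_k\in\mathcal P.\end{cases}
\]
There are three cases.
\begin{itemize}
\item If $i_k\in\mathcal D$, the Lipschitz bound gives $\delta\ge-5\lambda_{\mathcal D}\gamma\ge-6\gamma$.
\item If $i_k\in\mathcal P$ and $|x_k|>h$, Lemma~\ref{lem:geometry}(c) allows us to apply \eqref{ratchet} at $(1-\gamma)x_k$. Hence $\delta\ge\lambda_{\mathcal P}\gamma/5\ge\gamma/6$.
\item If $i_k\in\mathcal P$ and $|x_k|\le h$, then $\varphi(x_{k+1})\ge\lambda_{\mathcal P}\gamma/2-5h$ and $\varphi((1-\gamma)x_k)\le5h$. Hence $\delta\ge\gamma/6-10h$.
\end{itemize}
This proves \eqref{potential}.

\medskip\noindent\textbf{Step 3: A small potential implies conflict.}
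At a primary vertex, $\Psi=1/6-\lambda_{\mathcal P}/2<0$. At a decoy vertex, $\Psi\le-6+5\lambda_{\mathcal D}<0$. At the barycenter, $\Psi=1/18-4<0$. By induction from \eqref{potential},
\[
\Psi(\alpha_k)\le10hk\le0.05\qquad\text{for all }k\le N(p,r).
\]
If both $\alpha_k(\mathcal D)\le1/100$ and $|x_k|\le1/100$ held, we would have $\Psi(\alpha_k)\ge0.165-0.06-0.05>0.05$. So one of them fails.

If $\alpha_k(\mathcal D)>1/100$, Lemma~\ref{lem:geometry}(a) gives both conclusions. If $|x_k|>1/100$, Lemma~\ref{lem:geometry}(c) gives $\mar(v_k)<0$, and \eqref{normfacts} gives $\|w_k\|_p\ge1/200-300r>2r$. \qed

\subsection{Proof of Theorem~\ref{thm:away}}

We first show by induction that $|x_k|\le2h$ for all $k$. At the barycenter, $x_0=0$.

Assume that $|x_k|\le2h$, and write $\sum_i(d_k)_i\xi_i=(d,0,\zeta)$, so that $x_{k+1}=x_k+\gamma_kd$. Distinct vectors $a_i$ are at distance at least $2\sin20^\circ>0.68$. For each of the three types of direction, we therefore have
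\[
1/2\le|d|\le2.01,\qquad|\zeta|\le300r .
\]
Let $\ell$ be the distance from the origin to the line $x_k+\R d$. Suppose, for a contradiction, that $|x_{k+1}|>2h$. The norm has then increased, so $x_{k+1}^\top d>0$.

Let $G'$ be the planar gradient at the new iterate. Condition (iii) and \eqref{dominate} give
\[
d^\top G'\le10^{-3}|G'|\le0.002\,|d||G'| .
\]
The angle between $d$ and $G'$ is thus at least $89^\circ$. By Lemma~\ref{lem:geometry}(b), the angle between $d$ and $x_{k+1}$ lies in $[88^\circ,90^\circ)$. Hence
\[
\ell\ge|x_{k+1}|\sin88^\circ>1.99h .
\]

In particular, $|x_k|\ge\ell>h$, so Lemma~\ref{lem:geometry}(b) and (c) also apply at the old iterate $\xi$, with planar gradient $G$. Since $\nabla F(\xi)^\top\xi=pF(\xi)>0$, condition (ii) gives
\[
\nabla F(\xi)^\top(d,0,\zeta)\le\nabla F(\xi)^\top(\xi_{i_k}-\xi)\le-0.937|G| .
\]
By \eqref{dominate}, $d^\top G\le-0.936|G|\le-0.46\,|d||G|$. So $d$ is within $63^\circ$ of $-G$, and hence within $64^\circ$ of $-x_k$. This gives $\ell\le2h\sin64^\circ<1.8h$, a contradiction. The induction is complete.

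It follows that $\gamma_k=|x_{k+1}-x_k|/|d|\le8h$. Each step changes the decoy weight by at most $\gamma_k$. For $k\le N(p,r)$, we obtain
\[
\alpha_k(\mathcal D)\ge\tfrac23-8hk>\tfrac1{100}.
\]
By Lemma~\ref{lem:geometry}(a), $\|w_k\|_p>2r$ and $\sum_{i\in\mathcal P}\hat g_i^\top v_k<0$ for all these $k$. The last inequality is preserved under convex combinations. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

Let $\chi:=q^{p-1}=q^{1/(q-1)}\in(1,2]$, and set $b:=\chi r/2$ and $z_*:=r/q$. Then $b\le r$ and $2bz_*^{p-1}=r^p$. Define
\[
\hat g_1=(\lambda,r,-b),\qquad\hat g_2=(-\lambda,r,-b),\qquad\hat g_3=(\mu,r,2\mu),
\]
where $\lambda,\mu>0$ give unit norms. We have $1-2r\le\lambda\le1$ and $0.33\le\mu\le1/2$. Every point of the convex hull has the form $(x,r,z)$. The triangle with vertices $(\pm\lambda,-b)$ and $(\mu,2\mu)$ contains the origin, so the radius is $r$.

Write $w_k=(x_k,r,z_k)$. At the barycenter, $x_0=\mu/3$ and $z_0=2(\mu-b)/3$. Hence $0.11\le x_0\le z_0$, $z_0>0.2$, and $z_0+b\le0.34$.

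\medskip\noindent\textbf{Step 1: The iterates zigzag.}
We show by induction that $0<|x_k|\le z_k\le z_0$. Up to a common positive factor, the three inner products with $v_k$ are
\[
r^p\pm\lambda\psi(x_k)-b\psi(z_k)\qquad\text{and}\qquad r^p+\mu\psi(x_k)+2\mu\psi(z_k).
\]
The last one exceeds $r^p$. So \eqref{fw} selects $\hat g_1$ if $x_k<0$, and $\hat g_2$ if $x_k>0$. By symmetry, consider $x_k<0$.

At an interior point $(x,z)$ of the segment from $(x_k,z_k)$ to $(\lambda,-b)$, the derivative of $|x|^p+|z|^p$ has the sign of
\[
\psi(x)(\lambda-x)-\psi(z)(z+b).
\]
The segment meets $x=0$ at the positive height $(\lambda z_k-b|x_k|)/(\lambda+|x_k|)$, where this derivative is negative. It later meets $z=0$, where the derivative is positive. The line minimum lies between these two points. Thus $x_{k+1}>0$, $0<z_{k+1}<z_k$, and
\begin{equation}\label{curve}
|x_{k+1}|^{p-1}(\lambda-|x_{k+1}|)=z_{k+1}^{p-1}(z_{k+1}+b).
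\end{equation}
Comparing the minimum with the value at $x=0$ gives $|x_{k+1}|\le z_k\le0.34$. Hence \eqref{curve} becomes
\begin{equation}\label{ratio}
|x_{k+1}|=\rho_{k+1}^{q-1}z_{k+1},\qquad
\rho_{k+1}:=\frac{z_{k+1}+b}{\lambda-|x_{k+1}|}\le\frac{0.34}{0.64}<1 .
\end{equation}
This completes the induction.

The step size is $\gamma_k=(|x_k|+|x_{k+1}|)/(\lambda+|x_k|)$, so
\begin{equation}\label{drop}
z_k-z_{k+1}=\gamma_k(z_k+b)\le(|x_k|+|x_{k+1}|)\,\frac{z_k+b}{\lambda}.
\end{equation}
The right-hand side is at most $0.35(z_k+z_{k+1})$. Therefore $z_{k+1}\ge0.48z_k$.

\medskip\noindent\textbf{Step 2: Conflict persists while $z_k\ge z_*$.}
The margin of $v_k$ has the sign of $r^p-\lambda|x_k|^{p-1}-bz_k^{p-1}$. For $k=0$, this is negative because $\lambda x_0^{p-1}\ge\lambda x_0>0.1$. For $k\ge1$, \eqref{curve} gives $\lambda|x_k|^{p-1}>bz_k^{p-1}$. The expression is then less than $r^p-2bz_k^{p-1}$, which is nonpositive when $z_k\ge z_*$.

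\medskip\noindent\textbf{Step 3: Counting iterations.}
Let $k_0\ge1$ be the first index with $z_{k_0}\le3z_*$. If there is none, Step 2 finishes the proof. Otherwise $z_{k_0}\ge1.44z_*$ by Step 1. Put $\rho:=(b+3z_*)/(\lambda-3z_*)$. For $k\ge k_0$, \eqref{ratio} and \eqref{drop} give
\[
z_k-z_{k+1}\le2\rho^qz_{k_0}.
\]
Hence $z_k\ge0.7z_{k_0}\ge z_*$ for all $k\le k_0+0.15\rho^{-q}$.

Finally, $\lambda-3z_*\ge1-4r$. Since $\chi^q=q\chi$, and $\chi e^{6/\chi}\le e^6$ for $\chi\in[1,2]$,
\[
(b+3z_*)^q=\Big(\frac r2\Big)^qq\chi\Big(1+\frac6{q\chi}\Big)^q\le e^6q\Big(\frac r2\Big)^q .
\]
The theorem follows from $0.15e^{-6}>1/3000$. \qed

\subsection{Proof of Corollary~\ref{cor:outer}}

(i) Apply the inner solver to the instance of Theorem~\ref{thm:main}. Let $w$ be its output, and let $v=J(w)$. Some $\hat g_i^\top v$ is negative by the theorem. Some other one is positive, because $w^\top v>0$. Hence there are $b_1,\dots,b_9>0$ with $\sum_ib_i\hat g_i^\top v=0$. Set
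\[
\mathcal L_i(\theta):=\tfrac12\|\theta+b_i\hat g_i\|_2^2,\qquad\theta_0:=0 .
\]
The normalized gradients at $\theta_0$ are the $\hat g_i$, and $\|\nabla\mathcal L(\theta_0)\|_p\ge r\sum_ib_i>0$. The algorithm does not terminate, since $\|w\|_p>2r>\epsilon$. It does not move, since $\nabla\mathcal L(\theta_0)^\top v=0$. Every later iteration is identical.

(ii) Suppose that iterates $0,\dots,K-1$ fail both tests. The derivation of \eqref{onestep} does not need $r>0$. With $\tau=1/2$, it gives
\[
\epsilon^{-\sigma}>\|w_{K-1}\|_p^{-\sigma}\ge1+(K-1)(2B)^{-\sigma}\ge K(2B)^{-\sigma}.
\]
This bounds the length of the run.

If the outer algorithm terminates, the radius is at most $\|w\|_p\le\epsilon$. Otherwise $\mar(v)\ge\epsilon/2$, and so
\[
\nabla\mathcal L(\theta_t)^\top v\ge\frac\epsilon2\sum_i\|g_i\|_p\ge\frac\epsilon2\|\nabla\mathcal L(\theta_t)\|_p .
\]
As in~\cite{yoon}, smoothness shows that the step decreases $\mathcal L$ by at least $(\nabla\mathcal L(\theta_t)^\top v)^2/(2\beta)$. Summing over $t<T$ proves the claim. \qed

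\subsection{Proof of Theorem~\ref{thm:pd}}

Let $\kappa:=1/32$. Define the following vectors in $\R^m$:
\[
a_t:=(\hat g_i^\top v_t)_i,\qquad b_t:=(Q_i(v_t))_i,\qquad L_t:=\sum_{s\le t}a_s+b_t .
\]
Then $a_0=b_0=L_0=0$ and $P_t=L_{t-1}+a_{t-1}$ for $t\ge1$. Set $P_0:=0$, and let $\alpha_0$ be uniform. For $t\ge1$, put
\[
e_t:=L_t-P_t=(a_t-a_{t-1})+(b_t-b_{t-1}),\qquad
E_t:=\sum_i\alpha_{t-1,i}Q_i(v_t-v_{t-1}),
\]
and let $e_0:=0$ and $E_0:=0$.

By \eqref{sandwich}, $a_t\in[-1,1]^m$ and $b_t\in[0,1]^m$, so $\|e_t\|_\infty\le3$. The seminorm $\sqrt{Q_i}$ is at most $1$ on the unit ball. Together with \eqref{sandwich}, this gives
\begin{equation}\label{local}
(b_{t,i}-b_{t-1,i})^2\le4Q_i(v_t-v_{t-1}),\qquad e_{t,i}^2\le9Q_i(v_t-v_{t-1}).
\end{equation}

\medskip\noindent\textbf{Step 1: The direction update.}
Let $H_t(v):=\sum_{s=1}^tw(\alpha_s)^\top v-\sum_i\alpha_{t,i}Q_i(v)$. For each $t\ge0$, the point $v_t$ maximizes $H_t$ over the unit ball. Write $M_t:=H_t(v_t)$, so that $M_0=0$. First-order optimality for the concave quadratic $H_{t-1}$ gives $H_{t-1}(v_t)\le M_{t-1}-E_t$. Hence
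\begin{align}
M_t-M_{t-1}&\le\alpha_t^\top a_t-(\alpha_t-\alpha_{t-1})^\top b_t-E_t\notag\\
&=\alpha_t^\top(L_t-L_{t-1})-(\alpha_t^\top b_t-\alpha_{t-1}^\top b_{t-1})-X_t-E_t,\label{primalstep}
\end{align}
where $X_t:=(\alpha_t-\alpha_{t-1})^\top(b_t-b_{t-1})$.

\medskip\noindent\textbf{Step 2: The weight update.}
Let $S(L):=-\kappa^{-1}\log\sum_i\exp(-\kappa L_i)$. Then $\alpha_t=\nabla S(P_t)$, and the Hessian of $S$ is $-\kappa$ times the covariance form of the distribution $\nabla S$. We expand $S(L_t)$ and $S(L_{t-1})$ about $P_t$ by Taylor's theorem. We also apply the mean value theorem along $P_t-P_{t-1}=e_{t-1}+a_{t-1}$. This yields
\begin{align*}
\alpha_t^\top(L_t-L_{t-1})&=S(L_t)-S(L_{t-1})+\tfrac\kappa2\Var_{\pi_1}(e_t)-\tfrac\kappa2\Var_{\pi_2}(a_{t-1}),\\
X_t&=-\kappa\Cov_{\pi_3}(e_{t-1}+a_{t-1},\ b_t-b_{t-1}).
\end{align*}
Here $\pi_1,\pi_2,\pi_3$ are values of $\nabla S$ on the segments $[P_t,L_t]$, $[L_{t-1},P_t]$, and $[P_{t-1},P_t]$, respectively.

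These segments, together with $P_{t-2}$ when $t\ge2$, have $\ell_\infty$-diameter at most $11$. Any two of the corresponding distributions therefore agree coordinatewise within a factor $e^{22\kappa}<2$. The same factor applies to second moments, and to variances because $\Var_\pi(u)=\min_y\sum_i\pi_i(u_i-y)^2$.

Put $V:=\Var_{\pi_2}(a_{t-1})$. By \eqref{local}, we have $\Var_{\pi_1}(e_t)\le18E_t$ and
\[
|X_t|\le\kappa\big(\sqrt{18E_{t-1}}+\sqrt{2V}\big)\sqrt{8E_t}
\le\kappa\big(6E_{t-1}+14E_t+V/2\big).
\]
The terms in $V$ cancel, and we obtain
\begin{equation}\label{dualstep}
\alpha_t^\top(L_t-L_{t-1})-X_t\le S(L_t)-S(L_{t-1})+\kappa(23E_t+6E_{t-1}).
\end{equation}

\medskip\noindent\textbf{Step 3: Summation.}
Substitute \eqref{dualstep} into \eqref{primalstep} and sum over $t=1,\dots,T$. Since $29\kappa<1$, the terms in $E_t$ have a nonpositive sum. Therefore
\[
M_T\le S(L_T)-S(0)-\alpha_T^\top b_T\le\min_iL_{T,i}+32\log m\le T\mar(\bar v)+1+32\log m .
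\]
On the other hand, \eqref{sandwich} gives $M_T\ge T\|w(\bar\alpha)\|_p-1$. Combining the two inequalities proves the bound on the gap. The last claim follows from $\|w(\bar\alpha)\|_p\ge r$. \qed

\end{document}
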